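# Single-Valued Inverses of End Point Maps in the Ekeland Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frankowska proved that the end point map of a semilinear control system with controllable linearization has a pseudo-Lipschitz set-valued inverse. The distance between two controls is here the measure of the set where they differ. We determine how much of this regularity a single-valued local inverse can keep, for separable state and control spaces. A Lipschitz inverse exists exactly when the state space is finite dimensional or isomorphic to $\ell_1$. In a Hilbert space, every inverse on an ellipsoid with semi-axes $s_1\ge s_2\ge\dots$ has modulus of continuity at least $c\,\delta(\sum_{n\le\delta^{-2}}s_n^2)^{1/2}$ in the norm of the ellipsoid. If the dynamics has three bounded derivatives in the state, this bound is attained, up to a constant, on every small ellipsoid.

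**Key words.** Inverse function theorem, Ekeland metric, selection, modulus of continuity, controllability, Hilbert–Schmidt operator.

## 1 Introduction

Applied to a control system, an inverse function theorem tells which states can be reached and at what cost. One often wants more, namely a rule that assigns one control to each target and gives nearby controls to nearby targets. This paper shows how regular such a rule can be.

Consider the system

$$x'=Ax+f(x,u(t)),\qquad x(0)=x_0,\qquad t\in[0,1],\tag{1}$$

where $A$ generates a strongly continuous semigroup $S(t)$ on a real separable Banach space $X\neq\{0\}$. The controls take values in a separable metric space $U$, and $f$ is continuous. The set $\mathcal U$ of measurable controls carries Ekeland's metric [7]

$$d(u,u')=\mu(\{t: u(t)\ne u'(t)\}),$$

where $\mu$ is the Lebesgue measure. Fix a control $\bar u$ with mild trajectory $z$, and put $G(u)=x_u(1)-z(1)$. Our starting point is a consequence of Frankowska's inverse mapping theorem on metric spaces.

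**Theorem 1.1** ([9, Theorem 6.5]). *Let $f$ be differentiable in $x$ and locally Lipschitz in $x$ uniformly in the control. Let the sets $f(x,U)$ be bounded, and let each $f_x(\cdot,v)$ be continuous at the points $z(t)$. Suppose that the closure of the reachable set of the linearized system is a neighborhood of zero. Then for some $L$, all $u$ near $\bar u$ and all $b$ near $0$,*

$$\operatorname{dist}(u,G^{-1}(b))\le L\,\|b-G(u)\|.$$

The control that reaches $b$ depends here on the control $u$ from which one starts. We ask whether it can be chosen as a function of $b$ alone.

Section 2 gives three hypotheses. $H_1)$ bounds $f$ and $f_x$ near $z$. $H_2)$ is the continuity and controllability assumption above. Both hold under the assumptions of Theorem 1.1. $H_3)$ says that $X$ is a Hilbert space and that $f$ has three bounded derivatives in $x$ near $z$.

All inverses take their values in a fixed ball $\mathcal U_0$ around $\bar u$. One may take $\mathcal U_0=\mathcal U$ when $f$ and $f_x$ are globally bounded. A *local inverse* is a map $\sigma$ from a neighborhood of $0\in X$ to $\mathcal U_0$ such that $G(\sigma(b))=b$ and $\sigma(0)=\bar u$.

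**Theorem 1.2.** *Assume $H_1)$ and $H_2)$.*

*i) There is a continuous local inverse.*

*ii) There is a Lipschitz local inverse if and only if $X$ is finite dimensional or isomorphic to $\ell_1$.*

*iii) If $X$ is infinite dimensional and has nontrivial type (for instance, if it is uniformly smooth), no local inverse is uniformly continuous.*

In an infinite dimensional Hilbert space the set of targets must therefore be restricted. Let $(e_n)$ be an orthonormal sequence in $X$, let $s_1\ge s_2\ge\dots\ge0$, and set

$$J:\ell_2\to X,\qquad Jh=\sum_n s_nh_ne_n .$$

A finite sequence is completed by $s_n=0$, $e_n=0$. Write $|\cdot|$ for the norm of $\ell_2$, and $B_Z$ for the closed unit ball of a space $Z$. An *inverse over $J$* is any map $\sigma:B_{\ell_2}\to\mathcal U_0$ with $G(\sigma(h))=Jh$. For $0<\delta\le1$ put

$$\omega_\sigma(\delta)=\sup_{|h-h'|\le\delta}d(\sigma(h),\sigma(h')),\qquad K_J(\delta)=\delta\Big(\sum_{n\le\delta^{-2}}s_n^2\Big)^{1/2}.$$

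Our main result is the following.

**Theorem 1.3 (Optimal modulus).** *Let $X$ be a Hilbert space.*

*i) Under $H_1)$, every inverse $\sigma$ over $J$ satisfies $\omega_\sigma(\delta)\ge cK_J(\delta)$ for all $0<\delta\le1$.*

*ii) Under $H_1)$–$H_3)$, if $s_1\le s_*$, there is an inverse $\sigma$ over $J$ with $\sigma(0)=\bar u$ and $\omega_\sigma(\delta)\le CK_J(\delta)$ for all $0<\delta\le1$.*

*The positive constants $c,C,s_*$ do not depend on $J$.*

Thus the best modulus is, up to constants, the same for all these systems. Part i) uses no controllability assumption, so it also limits inverses obtained from high order conditions. We do not know whether part ii) holds without the extra derivatives.

The closest earlier results concern linear surjections. These have continuous right inverses by the Bartle–Graves theorem [1]. Dontchev [5] proved a nonlinear version, and Theorem 1.2 i) is a variant of this principle. A linear surjection onto a separable space with a Lipschitz right inverse has a linear one (Godefroy and Kalton [10]). Kalton [11] studied right inverses that are uniformly continuous on the ball, and the linear prototype of Theorem 1.2 iii), for quotient maps of $\ell_1$ onto $\ell_2$, is his. By Grothendieck's theorem, an operator between Hilbert spaces factors through $\ell_1$ exactly when it is Hilbert–Schmidt (see [13]). This is the linear counterpart of the Lipschitz case of Theorem 1.3. What we add is the exact modulus between these extremes, which we have not found even for linear quotient maps, and its validity for nonlinear control systems.

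The lower bound rests on one observation. If a family of controls is smoothed by Gaussian noise, each switch of the control contributes an operator of rank one to the derivative of the trajectory with respect to the parameter. Gronwall's lemma can then be applied in the *nuclear* norm. A Gaussian integration by parts, used much as in tracing arguments in data privacy [6], finishes the proof.

For the upper bound we make the end point map exactly linear. We construct a Lipschitz map $\Gamma$ from a ball of $\ell_1$ to $\mathcal U_0$ such that $G\circ\Gamma$ is a linear surjection restricted to that ball. The construction borrows the idea of shared random thresholds from randomized rounding [12], and that of telescoping antithetic samples from multilevel Monte Carlo methods [3].

Section 2 contains the hypotheses and the linearization. Section 3 proves the lower bounds. Sections 4 and 5 construct inverses in Banach and Hilbert spaces respectively. Applications are given in Section 6.

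## 2 The end point map and its linearization

We use the following hypothesis throughout.

$H_1)$ There are $r>0$ and $M\ge1$ such that $\|S(t)\|\le M$ on $[0,1]$, and on the tube $\Omega=\{x:\operatorname{dist}(x,z([0,1]))<2r\}$ every $f(\cdot,v)$ is Fréchet differentiable with $\|f\|\le M$ and $\|f_x\|\le M$.

For $\|y\|<2r$ put $F(t,y,v)=f(z(t)+y,v)-f(z(t),\bar u(t))$. This function is $M$-Lipschitz in $y$, is bounded by $2M$, and satisfies

$$\|F(t,y,v)\|\le M\|y\|+2M\,\mathbf 1_{v\ne\bar u(t)}.\tag{2}$$

The deviation $y_u=x_u-z$ solves

$$y_u(t)=\int_0^tS(t-s)F(s,y_u(s),u(s))\,ds.\tag{3}$$

Let $B_\eta(\bar u)$ denote the closed ball of radius $\eta$ in $\mathcal U$. Set $\epsilon_0=r/(4M^2e^{M^2})$ and $\mathcal U_0=B_{\epsilon_0}(\bar u)$. By (2) and Gronwall's lemma, for $u\in\mathcal U_0$ the solution of (3) exists on $[0,1]$, is unique, and stays in $rB_X$. We have $G(u)=y_u(1)$.

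Let $A_1(t)=f_x(z(t),\bar u(t))$, and let $\Phi(t,s)$ be the evolution operator of $w'=(A+A_1(t))w$. It is strongly continuous and $\|\Phi\|\le Me^{M^2}$. The reachable set $R^L$ of the linearized system consists of the integrals $\int_0^1\Phi(1,t)w(t)\,dt$, where $w$ is measurable and $w(t)\in\overline{co}\,F(t,0,U)$. The remaining hypotheses are:

$H_2)$ Each $f_x(\cdot,v)$ is continuous at each $z(t)$, and $\rho B_X\subset\overline{R^L}$ for some $0<\rho\le1$.

$H_3)$ $X$ is a Hilbert space, and each $f(\cdot,v)$ is three times differentiable on $\Omega$, with second and third derivatives bounded by $M$.

Define

$$g(t,v)=\Phi(1,t)F(t,0,v),\qquad G_0(u)=\int_0^1g(t,u(t))\,dt,$$

$$Q(t,y,v)=F(t,y,v)-F(t,0,v)-A_1(t)y.$$

The function $g$ is bounded in terms of $M$, and $g(t,\bar u(t))=0$. By variation of constants, (3) is equivalent to

$$y_u(t)=\int_0^t\Phi(t,s)\big[F(s,0,u(s))+Q(s,y_u(s),u(s))\big]ds.\tag{4}$$

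Hence $G=G_0+R$, where $R(u)=\int_0^1\Phi(1,s)Q(s,y_u(s),u(s))\,ds$. We estimate $R$ by a lemma that will be used again in $\ell_1$.

**Lemma 2.1.** *Let $Z$ be a separable Banach space and $\Psi(t,s)$ a strongly continuous family of operators on $Z$ of norm at most $m$. Let $k(s,v)\in mB_Z$ satisfy $k(s,\bar u(s))=0$. Let $W(s,\cdot,v):\varrho B_Z\to Z$ be $m$-Lipschitz and vanish at $0$. Assume that $k$ and $W$ are measurable in $s$ along every control, and let $\lambda(s)$ be the Lipschitz constant of $W(s,\cdot,\bar u(s))$.*

*There is $C_m\geq1$, depending only on $m$, with the following property. If $\varrho\le1$ and $\eta=\varrho/C_m$, then for $u\in B_\eta(\bar u)$ the equation*

$$c_u(t)=\int_0^t\Psi(t,s)\big[k(s,u(s))+W(s,c_u(s),u(s))\big]ds$$

*has a unique solution with values in $\varrho B_Z$. Moreover the map*

$$u\mapsto\int_0^1\Psi(1,s)W(s,c_u(s),u(s))\,ds$$

*vanishes at $\bar u$ and is $C_m(\eta+\int_0^1\lambda)$-Lipschitz on $B_\eta(\bar u)$.*

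**Proof.** Gronwall's lemma gives the a priori bound $\|c_u\|_\infty\le m^2e^{m^2}\eta$. Existence and uniqueness follow when $C_m$ is large. The same lemma gives $\|c_u-c_{u'}\|_\infty\le C\,d(u,u')$ with $C=C(m)$. The difference $W(s,c_u(s),u(s))-W(s,c_{u'}(s),u'(s))$ is therefore bounded in norm

- by $C\eta$ on $\{u\ne u'\}$, a set of measure $d(u,u')$;
- by $C\,d(u,u')$ on $\{u=u'\ne\bar u\}$, a set of measure at most $\eta$;
- by $C\lambda(s)\,d(u,u')$ on $\{u=u'=\bar u\}$.

The function $\lambda$ is measurable because $Z$ is separable. Integration gives the result. $\square$

Apply the lemma to (4). Under $H_2)$, $\lambda(s)\to0$ boundedly as $\varrho\to0$, so

$$\operatorname{Lip}\big(R|_{B_\eta(\bar u)}\big)\to0\quad\text{as }\eta\to0.\tag{5}$$

**Lemma 2.2.** *Under $H_2)$, $\rho B_X\subset\overline{G_0(\mathcal U)}$.*

**Proof.** Let $u,u'\in\mathcal U$ and $0<\theta<1$. Approximate $g(t,u(t))-g(t,u'(t))$ uniformly by a countably valued measurable function. Choose a set $E$ that meets each level set of this function in the proportion $\theta$. The control equal to $u$ on $E$ and to $u'$ elsewhere has image as close as we wish to $\theta G_0(u)+(1-\theta)G_0(u')$. Thus $\overline{G_0(\mathcal U)}$ is convex.

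Using controls with values in a countable dense subset of $U$, we see that its support function at $p\in X^*$ equals $\int_0^1\sup_v\langle p,g(t,v)\rangle dt$. This dominates the support function of $R^L$, and the separation theorem applies. $\square$

## 3 Lower estimate for a single-valued inverse

In this section only $H_1)$ is assumed, and the constants depend only on $M$.

**Theorem 3.1.** *Let $J:\ell_2^n\to X$ and $P:X\to\ell_2^n$ be linear maps with $\|P\|\le1$ and $PJ=\operatorname{diag}(s_1,\dots,s_n)$. Let $\sigma:B_{\ell_2^n}\to\mathcal U_0$ be any map with $G(\sigma(h))=Jh$. Then*

$$\omega_\sigma(\delta)\ge c\,\delta\Big(\sum_{i=1}^ns_i^2\Big)^{1/2}\qquad\text{for }0<\delta\le n^{-1/2}.$$

**Proof.** Write $\omega=\omega_\sigma(\delta)$ and $L=(\sum s_i^2)^{1/2}$. We may assume $L>0$. Put $D=PJ/L$, and let $\gamma$ be a standard Gaussian vector in $\mathbb R^n$. Then $\mathbb E|D\gamma|^2=1$ and $\mathbb E|D\gamma|^4\le3$.

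*Step 1. A finite family of controls.* Let $\pi(h)=h/\max(1,|h|)$, which is a 1-Lipschitz map. For $0<\eta\le\delta/2$ choose a Borel map $q$ of the unit ball into itself, with finite range, such that $|q(h)-h|\le\eta$. For $\xi\in\mathbb R^n$ put

$$w_\xi=\sigma(q(\pi(D\xi))).$$

These are finitely many controls, and we fix a representative of each. Subdividing a segment shows that $d(\sigma(h),\sigma(h'))\le(1+|h-h'|/\delta)\,\omega$. Hence for every $\xi$

$$\mathbb E\,d(w_\xi,w_{\xi+\delta\gamma})\le\mathbb E(2+|D\gamma|)\,\omega\le3\omega.\tag{6}$$

*Step 2. Smooth weights.* For $v\in U$ let

$$p_v(t,\xi)=\mathbb P\big(w_{\xi+\delta\gamma}(t)=v\big).$$

For each $t$ only finitely many of these functions are nonzero. Each is a Gaussian convolution of an indicator function, so it is smooth in $\xi$ and $|\nabla_\xi p_v|\le1/\delta$.

Take a $C^1$ function $\chi:[0,1]\to[0,1]$ with $\chi=0$ on $[0,\frac12]$, $\chi=1$ on $[\frac34,1]$ and $|\chi'|\le8$. Put $\theta_v=\chi(p_v)$. At a given $(t,\xi)$ at most one $p_v$ exceeds $\frac12$. Therefore

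$$\sum_v\theta_v\le1,\qquad\theta_v\le2p_v,\qquad\sum_v|\nabla_\xi\theta_v|\le8/\delta.\tag{7}$$

Let $E_\xi=\{t:p_{w_\xi(t)}(t,\xi)<\frac34\}$. The left side of (6) equals $\int_0^1(1-p_{w_\xi(t)}(t,\xi))\,dt$. Thus $\mu(E_\xi)\le12\,\omega$. Moreover

$$\theta_v(t,\xi)=\mathbf 1_{v=w_\xi(t)},\qquad\nabla_\xi\theta_v(t,\xi)=0\qquad\text{for all }v\text{ and }t\notin E_\xi.\tag{8}$$

*Step 3. A relaxed trajectory.* Consider the equation

$$y(t,\xi)=\int_0^tS(t-s)\sum_v\theta_v(s,\xi)F(s,y(s,\xi),v)\,ds.$$

The integrand is measurable in $s$. Indeed, $[0,1]$ splits into finitely many measurable sets, on each of which the coincidences among the values of our controls are the same. By (7),

$$\int_0^1\sum_{v\ne\bar u(s)}\theta_v(s,\xi)\,ds\le2\,\mathbb E\,d(w_{\xi+\delta\gamma},\bar u)\le2\epsilon_0.$$

By (2) and the choice of $\epsilon_0$, the solution exists on $[0,1]$ and stays in $rB_X$. Comparing it with (3), and using (8) and Gronwall's lemma, we get

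$$\|y(1,\xi)-G(w_\xi)\|\le C\mu(E_\xi)\le C\omega.\tag{9}$$

*Step 4. The nuclear norm of the derivative.* The function $\sum_v\theta_v(s,\xi)F(s,y,v)$ is differentiable in $(y,\xi)$, and it is Lipschitz in $(y,\xi)$ uniformly in $s$. By Gronwall's lemma and dominated convergence, $y(t,\cdot)$ is Lipschitz and everywhere differentiable. Its derivative $Y(t)=Y(t,\xi):\ell_2^n\to X$ solves

$$Y(t)=\int_0^tS(t-s)\sum_v\Big[\theta_vF_y(s,y,v)Y(s)+F(s,y,v)\otimes\nabla_\xi\theta_v\Big]ds.$$

Here $x\otimes a$ is the operator $h\mapsto\langle a,h\rangle x$. Let

$$\nu(Y)=\inf\Big\{\sum_i\|x_i\|\,|a_i|:\ Y=\sum_ix_i\otimes a_i\Big\}$$

be the nuclear norm. On operators from $\ell_2^n$ it is equivalent to the operator norm. It satisfies $\nu(TY)\le\|T\|\nu(Y)$ and $|\operatorname{tr}(PY)|\le\nu(Y)$. From (7) and (8),

$$\nu(Y(t))\le M^2\int_0^t\nu(Y(s))\,ds+\frac{16M^2}{\delta}\mu(E_\xi).$$

Consequently, for every $\xi$,

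$$|\operatorname{tr}(PY(1,\xi))|\le C\omega/\delta.\tag{10}$$

*Step 5. Integration by parts.* Since $Py(1,\cdot)$ is bounded and Lipschitz, $\mathbb E\langle Py(1,\gamma),\gamma\rangle=\mathbb E\operatorname{tr}(PY(1,\gamma))$. Together with (9), (10) and $\mathbb E|\gamma|\le\sqrt n\le1/\delta$, this gives

$$\mathbb E\langle PG(w_\gamma),\gamma\rangle\le C\omega/\delta.$$

On the other hand $PG(w_\gamma)=L\,Dq(\pi(D\gamma))$. Put $Z=|D\gamma|$ and let $\eta\to0$. As $D$ is symmetric, we obtain

$$L\;\mathbb E\frac{Z^2}{\max(1,Z)}\le C\omega/\delta.$$

We have $\mathbb E[Z^2\max(1,Z)]\le\mathbb EZ^2+\mathbb EZ^3\le1+\sqrt3$. Since $\mathbb EZ^2=1$, the Cauchy–Schwarz inequality shows that the expectation on the left is at least $1/3$. $\square$

**Proof (of Theorem 1.3 i).** Restrict $\sigma$ to the first $n=\lfloor\delta^{-2}\rfloor$ coordinates and take $Px=(\langle x,e_i\rangle)_{i\le n}$. $\square$

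**Proof (of Theorem 1.2 iii).** By theorems of Pisier [15] and of Figiel and Tomczak-Jaegermann [8], an infinite dimensional space of nontrivial type contains uniformly complemented copies of $\ell_2^n$. That is, there are $\lambda<\infty$ and operators $J_n:\ell_2^n\to X$, $P_n:X\to\ell_2^n$ with $\|J_n\|\le\lambda$, $\|P_n\|\le1$ and $P_nJ_n=Id$.

Let $\sigma$ be a local inverse defined on $\epsilon B_X$. Apply Theorem 3.1 to $h\mapsto\sigma(\epsilon J_nh/\lambda)$ with $\delta=n^{-1/2}$. For every $n$ we find two targets at distance at most $\epsilon/\sqrt n$ whose controls are at distance at least $c\epsilon/(2\lambda)$. $\square$

## 4 Lipschitz inverse in a Banach space

From now on $H_1)$ and $H_2)$ hold, and constants $c,C$ depend only on $M$ and $\rho$. Choose a sequence $(b_i)_{i\ge1}$ dense in $\rho B_X$, and put $b_{-i}=-b_i$ and $b_0=0$. The operator

$$V:\ell_1\to X,\qquad Va=\sum_{i\ge1}a_ib_i,$$

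maps the open unit ball onto the open ball of radius $\rho$. By the Bartle–Graves theorem ([1], [2, Chapter 1]) there is a continuous map $\beta:X\to\ell_1$ such that

$$V\beta(x)=x,\qquad\|\beta(x)\|\le\kappa\|x\|,\qquad\kappa=2/\rho.$$

Let $\operatorname{fac}(X)$ be the infimum of $\|T_1\|\|T_2\|$ over all operators $T_1:X\to\ell_1$ and $T_2:\ell_1\to X$ with $T_2T_1=Id$. Every infinite dimensional complemented subspace of $\ell_1$ is isomorphic to $\ell_1$ [14]. Hence $\operatorname{fac}(X)$ is finite exactly when $X$ is finite dimensional or isomorphic to $\ell_1$. The next theorem therefore contains Theorem 1.2 i) and ii).

**Theorem 4.1.** *There is a continuous local inverse with $d(\sigma(b),\bar u)\le2\kappa\|b\|$. The infimum of the Lipschitz constants of all local inverses lies between $c\operatorname{fac}(X)$ and $C\operatorname{fac}(X)$.*

The proof uses two lemmas. We regard $([0,1],\mu)$ as a probability space.

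**Lemma 4.2.** *Let $\hat g_1,\hat g_2,\dots$ be countably valued measurable functions on $[0,1]$. There are uniformly distributed variables $\tau_i:[0,1]\to[0,1]$ such that each $\tau_i$ is independent of $(\tau_1,\dots,\tau_{i-1},\hat g_i)$.*

**Proof.** Suppose that $\tau_1,\dots,\tau_{i-1}$ have been constructed, together with a uniform variable $\zeta$ independent of them. At the start take $\zeta(t)=t$. Put $Z=(\tau_1,\dots,\tau_{i-1},\hat g_i)$.

Since $\hat g_i$ takes countably many values, the conditional law of $\zeta$ given $Z$ is almost surely absolutely continuous. Substituting $\zeta$ into its conditional distribution function thus gives a uniform variable independent of $Z$. The odd binary digits of this variable define $\tau_i$, and the even ones define the next $\zeta$. $\square$

**Lemma 4.3.** *For every $0<\eta\le1$ there are a 1-Lipschitz map $\Lambda:\eta B_{\ell_1}\to B_\eta(\bar u)$ and a $C\eta$-Lipschitz map $N_0:\eta B_{\ell_1}\to\ell_1$ such that $\Lambda(0)=\bar u$, $N_0(0)=0$ and*

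$$G_0(\Lambda(a))=V(a+N_0(a)).$$

**Proof.** For $i\in\mathbb Z\setminus\{0\}$ choose, by Lemma 2.2, a control $u_i$ with $\|G_0(u_i)-b_i\|\le\eta$. Put $g_i(t)=g(t,u_i(t))$, and choose a countably valued measurable $\hat g_i$ with $\|g_i-\hat g_i\|_\infty\le\eta$. After an enumeration of the indices, Lemma 4.2 gives independent uniform variables $\tau_i$, each independent of the corresponding $\hat g_i$.

For $a\in\eta B_{\ell_1}$ and $i\ge1$ write $\alpha_i=a_i^+$ and $\alpha_{-i}=a_i^-$. Then $\sum\alpha_ib_i=Va$. For a second point $a'$ we have $\sum|\alpha_i-\alpha_i'|=\|a-a'\|$. Set

$$E_i=\{\tau_i<\alpha_i\},\qquad O_i=E_i\cap\bigcup_{j\ne i}E_j.$$

Let $\Lambda(a)$ equal $u_i$ on $E_i\setminus O_i$ for each $i$, and $\bar u$ elsewhere. The controls $\Lambda(a)$ and $\Lambda(a')$ agree outside $\bigcup_i(E_i\triangle E_i')$, so $\Lambda$ is 1-Lipschitz. By pairwise independence,

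$$\sum_i\mu(O_i\triangle O_i')\le\sum_{i\ne j}\big(|\alpha_i-\alpha_i'|\alpha_j+\alpha_i'|\alpha_j-\alpha_j'|\big)\le2\eta\|a-a'\|.\tag{11}$$

Since $\int_{E_i}\hat g_i=\alpha_i\int_0^1\hat g_i$, we have

$$G_0(\Lambda(a))-Va=\sum_i\Big[\alpha_i\Big(\int_0^1\hat g_i-b_i\Big)+\int_{E_i}(g_i-\hat g_i)-\int_{O_i}g_i\Big].$$

The right side equals $VN_0(a)$, where

$$N_0(a)=\sum_i\Big[\alpha_i\,\beta\Big(\int_0^1\hat g_i-b_i\Big)+\int_{E_i}\beta(g_i-\hat g_i)-\int_{O_i}\beta(g_i)\Big].$$

The three sums have Lipschitz constants at most $2\kappa\eta$, $\kappa\eta$ and, by (11), $2\kappa\eta\sup\|g\|$. $\square$

**Proof (of Theorem 4.1).** Let $\beta'$ be a continuous right inverse of $V$ with $\|\beta'(x)\|\le\kappa'\|x\|$. By Lemma 4.3 and (5), for some small $\eta\le\epsilon_0$ the map $e(a)=G(\Lambda(a))-Va$ is $1/(2\kappa')$-Lipschitz on $\eta B_{\ell_1}$. For $\|b\|\le\eta/(2\kappa')$ run Ljusternik's iteration

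$$a^0=0,\qquad a^{j+1}=a^j+\beta'\big(b-G(\Lambda(a^j))\big).$$

The new residual $b-G(\Lambda(a^{j+1}))$ equals $e(a^j)-e(a^{j+1})$, so its norm is at most half that of the previous one. The iterates thus stay in the ball of radius $2\kappa'\|b\|$. They converge uniformly in $b$ to a continuous function $a(b)$, and $\sigma(b)=\Lambda(a(b))$ is a local inverse. The choice $\beta'=\beta$ gives the first statement.

Suppose that $T_2T_1=Id$ as above. Applying $\beta$ to the images under $T_2$ of the unit vectors, we get an operator $\tilde T_2$ on $\ell_1$ with $V\tilde T_2=T_2$ and $\|\tilde T_2\|\le\kappa\|T_2\|$. Take $\beta'=\tilde T_2T_1$ and $\kappa'=\kappa\|T_1\|\|T_2\|$. All iterates are fixed by the projection $\beta'V$. Hence $a(b)=\beta'(b-e(a(b)))$, and it follows that $a$ and $\sigma$ are $2\kappa'$-Lipschitz.

Conversely, let $\sigma$ be an $L$-Lipschitz local inverse. By (5), $R\circ\sigma$ is $\frac12$-Lipschitz on a small ball around $0$, and it vanishes at $0$. By the contraction principle, $G_0\circ\sigma=Id-R\circ\sigma$ has a 2-Lipschitz right inverse near $0$. So $G_0$ has a $2L$-Lipschitz right inverse $\sigma_0$ near $0$. Put

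$$\varphi(b)=\int_0^1\beta\big(g(t,\sigma_0(b)(t))\big)dt\in\ell_1.$$

The integrand is bounded, so $\varphi$ is $CL$-Lipschitz. Also $V\varphi(b)=b$.

A Lipschitz map from an open subset of a separable Banach space into a space with the Radon–Nikodym property, such as $\ell_1$, is Gâteaux differentiable at some point [2, Theorem 6.42]. The derivative $T_1$ of $\varphi$ at such a point satisfies $VT_1=Id$ and $\|T_1\|\le CL$. Therefore $\operatorname{fac}(X)\le CL$. $\square$

## 5 Optimal inverse in a Hilbert space

In this section $H_1)$–$H_3)$ hold. The iteration of Section 4 is no longer adequate, because its residuals need not lie in the range of $J$. We remove the nonlinearity at the level of $\ell_1$ instead.

**Theorem 5.1 (Exact linearization).** *For some $\eta>0$ there is a 2-Lipschitz map $\Gamma:\frac\eta2B_{\ell_1}\to\mathcal U_0$ such that $\Gamma(0)=\bar u$ and $G(\Gamma(a))=Va$.*

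The key fact is that smooth maps on $X$ lift to Lipschitz maps on $\ell_1$, even though $V$ has in general no Lipschitz right inverse.

**Lemma 5.2.** *Let $H$ be an $X$-valued map, three times differentiable near $B_X$. Assume that $H(0)=0$, and that $\|H\|\le m$ and $\|H'''\|\le m$ on $B_X$. Then there is a $Cm$-Lipschitz map $\tilde H:B_{\ell_1}\to\ell_1$ with $\tilde H(0)=0$ and $V\tilde H(a)=H(Va)$. If $H$ depends measurably on a parameter, so does $\tilde H$.*

**Proof.** To $a\in B_{\ell_1}$ associate the probability $p$ on $\mathbb Z$ given by $p_{\pm i}=a_i^\pm$ for $i\ge1$ and $p_0=1-\|a\|$. The map $a\mapsto p$ is 2-Lipschitz into $\ell_1(\mathbb Z)$.

Let $I_1,I_2,\dots$ be independent with law $p$. The vectors $b_{I_l}$ lie in $B_X$ and have mean $Va$. Let $H_N$ be the expected value of $H$ at the average of $N$ of these vectors. By the law of large numbers, $H_N\to H(Va)$.

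Divide the first $4N$ vectors into four groups of $N$, with averages $y_1,\dots,y_4$. Put

$$\Delta_N=\frac14\sum_iH(y_i)-\frac12\sum_{i<j}H\Big(\frac{y_i+y_j}2\Big)+2H\Big(\frac{y_1+y_2+y_3+y_4}4\Big).$$

Then

$$\mathbb E\Delta_N=H_N-3H_{2N}+2H_{4N}=(2H_{4N}-H_{2N})-(2H_{2N}-H_N).\tag{12}$$

The expression $\Delta_N$ vanishes identically when $H$ is affine. It also vanishes when $H(y)=T(y,y)$ with $T$ symmetric and bilinear. Indeed, the coefficient of $T(y_i,y_i)$ is then $\frac14-\frac38+\frac18=0$, and that of $T(y_i,y_j)$, $i<j$, is $-\frac14+\frac14=0$. Subtracting from $H$ its second order Taylor polynomial at any $x\in B_X$, we obtain

$$\|\Delta_N\|\le m\sum_{i=1}^4\|y_i-x\|^3.$$

Now let $p$ be any probability on $\mathbb Z$, and take $x=\sum p_ib_i$. In the expansion of $\mathbb E\|y_i-x\|^4$ by scalar products, only terms with paired indices survive. Hence $\mathbb E\|y_i-x\|^4\le48N^{-2}$. Replacing one index $I_l$ by a fixed integer moves one average by at most $2/N$. Therefore

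$$\mathbb E\|\beta(\Delta_N)\|\le CmN^{-3/2},\tag{13}$$

and (13) remains true when one index is fixed at an arbitrary value.

The function $p\mapsto\mathbb E\beta(\Delta_N)$ is the diagonal of a bounded $4N$-linear map on $\ell_1(\mathbb Z)$. Its derivative at a probability $p$ in a direction $p'$ is

$$\sum_{l=1}^{4N}\sum_{i\in\mathbb Z}p'_i\;\mathbb E\big[\beta(\Delta_N)\text{ with }I_l\text{ fixed at }i\big].$$

By (13), this function is $CmN^{-1/2}$-Lipschitz on the convex set of probabilities. Define

$$\tilde H(a)=\mathbb E\Big[2\beta\Big(H\Big(\frac{b_{I_1}+b_{I_2}}2\Big)\Big)-\beta(H(b_{I_1}))\Big]+\sum_{N=1,2,4,8,\dots}\mathbb E\beta(\Delta_N).$$

The first term is $Cm$-Lipschitz because $\|H\|\le m$. The series converges by (13), and the Lipschitz constants of its terms have sum at most $Cm$. By (12), $V\tilde H(a)=\lim(2H_{2N}-H_N)=H(Va)$.

For $a=0$ all the samples vanish, so $\tilde H(0)=0$. The formula involves only continuous functions of the values of $H$ on a fixed countable set, and this gives the measurability. $\square$

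**Proof (of Theorem 5.1).** Let $0<\varrho\le\min(r,1)$. For each $(s,v)$ apply Lemma 5.2 to $H(x)=Q(s,\varrho x,v)/\varrho$. We may always take $m=2M$. When $v=\bar u(s)$ we may take $m=M\varrho$, since then $\|Q(s,y,v)\|\le M\|y\|^2/2$ and $\|H'''\|\le M\varrho^2$.

Put $\tilde Q(s,a,v)=\varrho\tilde H(a/\varrho)$ for $a\in\varrho B_{\ell_1}$. This map vanishes at $a=0$ and satisfies $V\tilde Q(s,a,v)=Q(s,Va,v)$. It is $C$-Lipschitz in $a$ for every $v$, and $C\varrho$-Lipschitz when $v=\bar u(s)$. Define also

$$\tilde\Phi(t,s)a=\sum_{i\ge1}a_i\,\beta(\Phi(t,s)b_i).$$

These operators on $\ell_1$ are uniformly bounded and strongly continuous, and $V\tilde\Phi=\Phi V$.

Apply Lemma 2.1 with $Z=\ell_1$, $\Psi=\tilde\Phi$, $k(s,v)=\beta(F(s,0,v))$ and $W=\tilde Q$. Its constant $m$ does not depend on $\varrho$, so $\eta$ is a fixed multiple of $\varrho$. Take $\varrho$ so small that $\eta\le\epsilon_0$. For $u\in B_\eta(\bar u)$ the function $Vc_u$ solves (4), and hence equals $y_u$. It follows that $R=V\tilde R$, where

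$$\tilde R(u)=\int_0^1\tilde\Phi(1,s)\tilde Q(s,c_u(s),u(s))\,ds.$$

By the same lemma, $\tilde R(\bar u)=0$ and $\tilde R$ is $C\eta$-Lipschitz on $B_\eta(\bar u)$.

With $\Lambda$ and $N_0$ from Lemma 4.3 we now have

$$G\circ\Lambda=V\circ(Id+N_1),\qquad N_1=N_0+\tilde R\circ\Lambda.$$

Here $N_1(0)=0$, and $\operatorname{Lip}N_1\le C\eta\le\frac12$ when $\varrho$ is small. By the contraction principle, $Id+N_1$ has a 2-Lipschitz right inverse from $\frac\eta2B_{\ell_1}$ to $\eta B_{\ell_1}$ that fixes $0$. Its composition with $\Lambda$ is the required map $\Gamma$. $\square$

It remains to lift the ellipsoid through $V$.

**Lemma 5.3.** *For every bounded operator $T:\ell_2\to X$ there is a map $\varphi:B_{\ell_2}\to\ell_1$ such that $\varphi(0)=0$, $V\varphi(h)=Th$ and, for $h\ne h'$,*

$$\|\varphi(h)-\varphi(h')\|\le3\kappa\min\big(\|T\|,\ \|T\|_{HS}|h-h'|\big).$$

**Proof.** If $T=0$ or $\|T\|_{HS}=\infty$, take $\varphi=\beta\circ T$. Otherwise put $\tau=\|T\|/\|T\|_{HS}$, and let $\gamma$ be a sequence of independent standard Gaussian variables. The series defining $T\gamma$ converges in mean square. Set

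$$\psi(h)=\mathbb E\,\beta(Th+\tau T\gamma).$$

Then $V\psi(h)=Th$. For $|h|\le1$ we have $\mathbb E\|Th+\tau T\gamma\|^2\le2\|T\|^2$, and so $\|\psi(h)\|\le\sqrt2\kappa\|T\|$. By the Cameron–Martin formula,

$$\psi(h+k)=\mathbb E\Big[\beta(Th+\tau T\gamma)\exp\Big(\frac{\langle k,\gamma\rangle}\tau-\frac{|k|^2}{2\tau^2}\Big)\Big].$$

The Cauchy–Schwarz inequality then yields

$$\|\psi(h+k)-\psi(h)\|\le\sqrt2\kappa\|T\|\big(e^{|k|^2/\tau^2}-1\big)^{1/2}.$$

Subdividing a segment into ever smaller pieces shows that $\psi$ is $\sqrt2\kappa\|T\|_{HS}$-Lipschitz on $B_{\ell_2}$. Take $\varphi=\psi-\psi(0)$. $\square$

**Proof (of Theorem 1.3 ii).** We may assume $s_1>0$. We cut $J$ into blocks by a device familiar from $K$-divisibility in interpolation theory [4]. Put

$$L_n=\Big(\sum_{i\le n}s_i^2\Big)^{1/2},\qquad m_n=L_n/\sqrt n.$$

The sequence $L_n$ is nondecreasing, the sequence $m_n$ is nonincreasing, and $s_n\le m_n$. Let $n_0=1$, and let $n_{k+1}$ be the least $n$ such that

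$$L_n\ge2L_{n_k}\quad\text{and}\quad m_n\le\tfrac12m_{n_k}.\tag{14}$$

If there is no such $n$, put $n_{k+1}=\infty$ and stop.

Let $J_k$ be the part of $J$ acting on the coordinates $n_k\le n<n_{k+1}$, and let $\varphi_k$ be the map that Lemma 5.3 gives for $J_k$. We have $\|J_k\|\le m_{n_k}\le2^{-k}s_1$. Hence $\varphi=\sum_k\varphi_k$ converges, $\varphi(0)=0$ and $V\varphi(h)=Jh$.

Fix $0<\delta\le1$. Put $N=\lfloor\delta^{-2}\rfloor$, and let $l$ be such that $n_l\le N<n_{l+1}$. By (14),

$$\sum_{k<l}\|J_k\|_{HS}\le\sum_{k<l}L_{n_{k+1}}\le2L_N,\qquad\sum_{k>l}\|J_k\|\le\sum_{k>l}m_{n_k}\le2m_N.$$

Consider now (14) with $k=l$. Each of its two inequalities, once true, stays true as $n$ grows. So one of them fails on the whole block $n_l\le n<n_{l+1}$. If it is the first, then $\|J_l\|_{HS}\le2L_{n_l}\le2L_N$. If it is the second, then $\|J_l\|\le m_{n_l}\le2m_N$.

Finally, $\delta L_N=K_J(\delta)$. Since $N\ge\delta^{-2}/2$, we also have $m_N\le\sqrt2K_J(\delta)$. Thus, for $|h-h'|\le\delta$,

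$$\|\varphi(h)-\varphi(h')\|\le3\kappa\sum_k\min(\|J_k\|,\delta\|J_k\|_{HS})\le CK_J(\delta).$$

In particular $\|\varphi(h)\|\le CK_J(1)=Cs_1$. If $s_1\le s_*:=\eta/(2C)$, with $\eta$ from Theorem 5.1, then $\sigma=\Gamma\circ\varphi$ is well defined and has the required properties. $\square$

## 6 Applications

### 6.1 Hölder and Lipschitz inverses on ellipsoids

**Corollary 6.1.** *Assume $H_1)$–$H_3)$ and $s_1\le s_*$, and let $0<\alpha<1$. There is an inverse over $J$ which is*

*i) uniformly continuous if and only if $s_n\to0$;*

*ii) $\alpha$-Hölder if and only if $s_n=O(n^{-\alpha/2})$;*

*iii) Lipschitz if and only if $\sum s_n^2<\infty$.*

**Proof.** We use Theorem 1.3. Since $K_J(n^{-1/2})\ge s_n$, the conditions in i) and ii) are necessary. If $s_n\to0$, the Cesàro means of $s_n^2$ tend to zero, and so does $K_J(\delta)$ as $\delta\to0$. If $s_n=O(n^{-\alpha/2})$, then $\sum_{n\le N}s_n^2=O(N^{1-\alpha})$ and $K_J(\delta)=O(\delta^\alpha)$. Finally, $K_J(\delta)/\delta$ increases to $(\sum s_n^2)^{1/2}$ as $\delta\to0$. $\square$

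### 6.2 Dependence on the dimension

Consider $x'=u$ in the Euclidean space $\mathbb R^n$, with $U$ the unit ball and $\bar u=0$. Here $M=\rho=1$ and we may take $\mathcal U_0=\mathcal U$.

The estimate of Theorem 1.1 holds with $L=1$. To see this, take a subset of $\{u=0\}$ of measure $\|b-G(u)\|$ and replace $u$ there by the unit vector in the direction of $b-G(u)$.

By Theorem 1.3, applied with $s_1=\dots=s_n$, the best Lipschitz constant of a single-valued local inverse is of exact order $\sqrt n$. Moreover, for any inverse on a ball of radius $\epsilon$, some two targets at distance at most $\epsilon/\sqrt n$ receive controls that differ on a set of measure at least $c\epsilon$.

### 6.3 A semilinear wave equation

On the torus $\mathbb T^k$, $k\le3$, consider

$$\phi_{tt}-\Delta\phi+\phi+\phi^3=\mathbf 1_Ou,\qquad\phi(0)=\phi_t(0)=0,\qquad\|u(t)\|_{L^2}\le1,$$

with $X=H^1\times L^2$ and $\bar u=0$. Assume that the linear equation is exactly controllable in time 1 by $L^2$ controls supported in the open set $O$. This is true, for example, when $O=\mathbb T^k$.

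Since $H^1\subset L^6$, the nonlinearity is a continuous cubic polynomial on $X$, so $H_1)$ and $H_3)$ hold. To check $H_2)$, put $\mathcal Bv=(0,\mathbf 1_Ov)$. Exact controllability means that $\int_0^1\|\mathcal B^*S(t)^*p\|^2dt\ge c\|p\|^2$ for all $p\in X$. Since $S(t)$ is unitary, $\|\mathcal B^*S(t)^*p\|\le\|p\|$, and therefore

$$\int_0^1\|\mathcal B^*S(t)^*p\|\,dt\ge c\|p\|.$$

The left side is the support function of $R^L$, so $H_2)$ holds.

For $q\ge0$, the ball of radius $\epsilon$ in $H^{1+q}\times H^q$ is an ellipsoid in $X$ with $s_n\asymp\epsilon\,n^{-q/k}$. For small $\epsilon$, Theorem 1.3 shows that the best modulus of an inverse on this ball is of exact order

$$\omega(\delta)\asymp\epsilon\cdot\begin{cases}\delta^{2q/k},&0\le q<k/2,\\[2pt] \delta\sqrt{\log(2/\delta)},&q=k/2,\\[2pt] \delta,&q>k/2.\end{cases}$$

Here $\epsilon\delta$ is the distance between the targets in $H^{1+q}\times H^q$. The set-valued estimate of Theorem 1.1 holds in the energy space itself, whereas a Lipschitz choice of controls on such a ball requires more than $k/2$ additional derivatives of the target.

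## References

[1] BARTLE R.G. & GRAVES L.M. (1952) *Mappings between function spaces.* Trans. Amer. Math. Soc., 72, 400-413

[2] BENYAMINI Y. & LINDENSTRAUSS J. (2000) GEOMETRIC NONLINEAR FUNCTIONAL ANALYSIS, Vol. 1. Amer. Math. Soc.

[3] BLANCHET J. & GLYNN P. (2015) *Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization.* Proc. Winter Simulation Conference, 3656-3667

[4] BRUDNYI Yu.A. & KRUGLJAK N.Ya. (1991) INTERPOLATION FUNCTORS AND INTERPOLATION SPACES, Vol. I. North-Holland

[5] DONTCHEV A.L. (2004) *A local selection theorem for metrically regular mappings.* J. Convex Anal., 11, 81-94

[6] DWORK C., SMITH A., STEINKE T., ULLMAN J. & VADHAN S. (2015) *Robust traceability from trace amounts.* Proc. 56th IEEE FOCS, 650-669

[7] EKELAND I. (1979) *Nonconvex minimization problems.* Bull. Amer. Math. Soc., 1, 443-474

[8] FIGIEL T. & TOMCZAK-JAEGERMANN N. (1979) *Projections onto Hilbertian subspaces of Banach spaces.* Israel J. Math., 33, 155-171

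[9] FRANKOWSKA H. (1988) *High order inverse function theorems.* IIASA WP-88-018

[10] GODEFROY G. & KALTON N.J. (2003) *Lipschitz-free Banach spaces.* Studia Math., 159, 121-141

[11] KALTON N.J. (2004) *Spaces of Lipschitz and Hölder functions and their applications.* Collect. Math., 55, 171-217

[12] KLEINBERG J. & TARDOS É. (2002) *Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields.* J. ACM, 49, 616-639

[13] LINDENSTRAUSS J. & PEŁCZYŃSKI A. (1968) *Absolutely summing operators in $\mathcal L_p$-spaces and their applications.* Studia Math., 29, 275-326

[14] PEŁCZYŃSKI A. (1960) *Projections in certain Banach spaces.* Studia Math., 19, 209-228

[15] PISIER G. (1982) *Holomorphic semi-groups and the geometry of Banach spaces.* Ann. of Math., 115, 375-392
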